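# Counting in Small Transformers: One Sum Behind Relation- and Inventory-Based Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Behrens, Biggio and Zdeborová gave embedding dimensions and hidden widths at which six one-layer architectures solve the histogram task exactly. Their proofs build and analyze weights case by case. We give a shorter proof in which every model computes a monotone function of the same kind of sum, and one inequality shows that this sum determines the count. This yields all their results for orthogonal embeddings, their three Welch-bound results, and their softmax result with a beginning-of-sequence token, which we obtain in dimension three. We do not prove one further clause of their paper, logarithmic dimension for softmax attention without that token. They support it only by an analogy, and we show that the analogous readout fails at large inverse temperature. For this model we prove a weaker, subpolynomial bound.

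## 1 Introduction

A transformer block can compare two tokens in its attention layer or in its feed-forward layer. The histogram task, which asks at each position how often the token there occurs in the input, is a convenient place to study this choice. Behrens, Biggio and Zdeborová (2025), henceforth BBZ, showed that both options work. *Relation-based counting* (RC) compares in the attention layer and uses one hidden neuron. *Inventory-based counting* (IC) compares in the feed-forward layer and uses one neuron per symbol.

Their main theoretical result is the list of feasible regimes in their Propositions 4.1–4.5 and B.1. Its proof treats six cases with orthogonal embeddings and five more with non-orthogonal ones. In this work we replace the case analysis by one observation: what a neuron receives from a position is the product of a mixing weight and its own response to the token there. Only this product has to resemble an equality test. Our contributions are the following.

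- We derive the orthogonal and Welch-bound regimes together from one identity and one readout lemma. No small tag parameter or separate error analysis for each model is needed.
- We treat softmax with a beginning-of-sequence (BOS) token by the same lemma, in dimension $3$. This removes the binary encoding, the derivative computation and the implicit equation for the temperature.
- For softmax without BOS we prove that dimension $2^{O(\sqrt{\log T})}$ suffices for $T$ symbols and every sequence length. **This falls short of the dimension $\lceil\log_2(T+1)\rceil+2$ asserted for that model in BBZ's Proposition 4.5.** Every other assertion of their six propositions is proved here at full strength.

The proofs are self-contained. The simplified proof is Appendix A. Appendices B and C treat cases that the original arguments do not reach.

## 2 Background and Notation

**Architecture.** We use the model of BBZ, with exact arithmetic. An input is a sequence $(x_1,\dots,x_L)\in\{1,\dots,T\}^L$, where $T,L\ge2$. Symbol $s$ has an embedding $e_s\in\mathbb R^d$. Throughout we consider an arbitrary position $\ell$, write $t=x_\ell$, and let $k=\#\{m:x_m=t\}$. The mixed token at this position is
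$$x'=e_t+\sum_m a_m e_{x_m}.$$

**Token Mixing.** In `lin`, the weights $a_m$ form row $\ell$ of a freely chosen $L\times L$ matrix. In `dot`, they are $a_m=e_t^\top Be_{x_m}$ with $B=W_QW_K^\top/\sqrt d$. Every $d\times d$ matrix $B$ has this form. The model `bos` is `dot` with an extra token, embedded as $e_{\rm BOS}$, included in the sum. The suffix `+sftm` means that a softmax is applied to the weights.

**Feature Transformation.** There are $p$ hidden neurons of the form $\operatorname{ReLU}(\langle w,x'\rangle+b)$. The logits $c_1,\dots,c_L$ are affine functions of their outputs. We write $\gamma$ for the sum of the hidden outputs.

**Task.** A model *solves the task* if, for some choice of weights, $c_k$ is the unique largest logit for every input and position. Padding with zeros preserves a solution, so each result below also holds for larger $d$ and $p$.

## 3 Counting Regimes from a Single Sum

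Call a $T\times T$ matrix $K$ *separating* if its diagonal entries are $1$ and its other entries lie in an interval $[\alpha,\beta]$ with
$$\alpha\ge-\frac1{L-1},\qquad (L-2)(\beta-\alpha)<1-\beta. \tag{1}$$
Three kinds of interval satisfying (1) are
$$[-\mu,\mu]\ \text{ with }\mu<\tfrac1{2L-3},\qquad [0,\beta]\ \text{ with }\beta<\tfrac1{L-1},\qquad [\beta,\beta]\ \text{ with }0\le\beta<1. \tag{2}$$
The associated *soft count* is
$$S_K=\sum_{m=1}^L K(t,x_m).$$

**Lemma 3.1 (Readout).** *Let $K$ be separating. Then $S_K\ge0$. If $\gamma$ is a fixed strictly monotone function of $S_K$, some output layer solves the task.*

The proof is in App. A.1. Condition (1) keeps the ranges of $S_K$ for different counts apart.

To produce a soft count, take a neuron with $\langle w,e_t\rangle=1$ and bias $-1$. The bias cancels the residual connection, leaving
$$\langle w,x'\rangle-1=\sum_m a_m\,\langle w,e_{x_m}\rangle. \tag{3}$$
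Let $v_1,\dots,v_T\in\mathbb R^n$ be unit vectors, with Gram matrix $G(t,s)=\langle v_t,v_s\rangle$ and coherence $\mu=\max_{s\ne t}|G(t,s)|$. We can put $G$ in either factor of (3), or in both. Up to constant factors, and with $\circ$ the entrywise product, the outcomes are:

| Comparison made by | $a_m$ | $\langle w,e_{x_m}\rangle$ | Sum (3) |
|---|---|---|---|
| attention (RC) | $G(t,x_m)$ | $1$ | $S_G$ |
| feed-forward layer (IC) | $1$ | $G(t,x_m)$ | $S_G$ |
| both | $G(t,x_m)$ | $G(t,x_m)$ | $S_{G\circ G}$ |

**Proposition 3.2 (Three placements of the comparison).** *The following models solve the task.*

- **(a)** (`dot`, `bos`; $p=1$) *with $d=n+1$, if $G$ is separating. If in addition some $w$ has $\langle w,v_s\rangle=1$ for all $s$, then $d=n$ suffices.*
- **(b)** (`lin`, `lin+sftm`, `dot+sftm`; $p=T$) *with $d=n$, if $G$ is separating and its off-diagonal entries are at most $1/(L+1)$.*
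- **(c)** (`dot`, `bos`; $p=T$) *with $d=n$, if $G\circ G$ is separating.*

App. A.2 gives the weights. Beyond the table, it only has to check that the neurons of symbols other than $t$ stay off.

### 3.1 $d\ge T$: The soft count is the count

**Proposition 3.3 (RC and IC; BBZ, Props. 4.1–4.3 and B.1).** *Let $d\ge T$. Then `dot` and `bos` solve the task with $p=1$, and so does `bos+sftm` if $T\ge3$. The models `lin`, `lin+sftm` and `dot+sftm` solve it with $p=T$.*

Apart from `bos+sftm`, which needs no orthogonality, this is the case $G=I$ of Proposition 3.2 (App. A.3).

### 3.2 $d<T$: The soft count orders the counts

For $n\le T$, the bound of Welch (1974) is $\mu^2\ge\frac{T-n}{n(T-1)}$. Put
$$D(q)=\left\lceil\frac{Tq}{T-1+q}\right\rceil .$$

**Proposition 3.4 (Embeddings at the Welch bound; BBZ, Prop. 4.4).** *Let $L\ge5$, and suppose that $T$ unit vectors in $\mathbb R^n$ attain the Welch bound. The following models solve the task.*

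- **(i)** (`lin`, `lin+sftm`; $p=T$), *if $d=n\ge D((2L-3)^2)$.*
- **(ii)** (`dot`, `bos`; $p=1$), *if $d\in\{n,n+1\}$ and $d\ge D((2L-3)^2)+1$.*
- **(iii)** (`dot`, `bos`; $p=T$), *if $d=n\ge D(L-1)$.*

This follows by inserting the value of $\mu$ into Proposition 3.2 (App. A.3), except in two cases that BBZ's statement includes and their proof omits. Their argument needs $\mu<1/(2L-3)$, while the hypothesis permits equality. In (ii), it uses vectors in $\mathbb R^{d-1}$, while the statement supplies them in $\mathbb R^d$. App. B covers both cases.

With a softmax, small coherence is unnecessary. For any distinct unit vectors, the matrix with entries $\exp(\kappa(G(t,s)-1))$ is separating once $\kappa$ is large. Its soft count appears in the softmax denominator, and the weight on the BOS token reveals that denominator.

**Proposition 3.5 (Softmax with BOS).** *For all $T,L\ge2$, the model `bos+sftm` solves the task with $p=1$ and $d=3$.*

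The proof is in App. A.4. This contains the `bos+sftm` assertions of BBZ's Propositions 4.1 and 4.5, and their remark that $d=4$ suffices.

Without BOS, concentrating attention on the copies of $t$ sends $x'$ to $2e_t$, whatever the count. A neuron can still recover the denominator if its response to each token is the reciprocal of that token's unnormalized attention weight. This costs extra coordinates.

**Proposition 3.6 (Softmax without BOS).** *Let $N,r$ be positive integers with $T\le N^r$. For every $L\ge2$, the model `dot+sftm` solves the task with $p=T$ and $d=rN+3^r$. In particular, $d=2^{O(\sqrt{\log T})}$ suffices.*

App. C gives the proof and explains why the BOS argument does not transfer.

## 4 Related Work

**Counting Constructions.** BBZ is the closest work, and we know of no other proof of their collection of regimes. The RC/IC distinction, the inventory neurons with bias $-1$, the use of margins between counts, and the gain from squared overlaps are theirs. Our weights in Proposition 3.2(b,c) are essentially theirs too. What we add is the reduction to (1) and (3), the constant coordinate that attention ignores in part (a), the softmax constructions, and the cases in App. B.

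Yehudai et al. (2024) count a query token by uniform attention when $d\ge T$, which is the orthogonal case of part (b). For smaller $d$ they invert a softmax weight using a hidden layer of width $O(L)$. Shaffy et al. (2026) study two content symbols, and also observe that a classifier needs only the order of the counts.

**Special Tokens and Circular Embeddings.** Reading a count from the attention paid to BOS goes back to Weiss et al. (2021). Sanford et al. (2023) use points on a circle and an extra token to detect matching pairs in constant dimension. Proposition 3.5 combines these two ideas.

**Equiangular Frames.** It is classical that equality in Welch's bound forces equiangularity (see Strohmer and Heath, 2003). The sign change and projection that open App. B are also known (see Casazza et al., 2019). We include both calculations.

## 5 Discussion & Conclusion

**Limitations.** We neither prove nor refute the logarithmic bound for `dot+sftm` in BBZ's Proposition 4.5. Our results concern the existence of weights in exact arithmetic and make no claim about training.

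**Summary.** Relation- and inventory-based counting place the same comparison in different factors of the sum (3). A softmax computes a sum of the same kind as its denominator. In each case, inequality (1) is the only error analysis that the readout needs.

**Future Directions.** The proof of Proposition 3.6 uses a positive matrix with unit diagonal and large off-diagonal entries, such that both the matrix and its entrywise logarithm have low rank. It would be interesting to know how small these two ranks can be simultaneously.

## Appendices

## A Explicit Constructions from Soft Counts

### A.1 From a soft count to a class

*Proof of Lemma 3.1.* At count $k$ we have
$$0\le k+(L-k)\alpha\le S_K\le k+(L-k)\beta .$$
For $1\le k<L$, the lower endpoint at $k+1$ exceeds the upper endpoint at $k$ by $1-\beta-(L-k-1)(\beta-\alpha)$. This is positive by (1).

Replacing $\gamma$ by $-\gamma$ if necessary, assume that $\gamma$ increases with $S_K$. For $1\le j<L$, choose $\theta_j$ strictly between the finitely many values of $\gamma$ at count $j$ and those at count $j+1$. Set
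$$c_j=\sum_{1\le i<j}(\gamma-\theta_i).$$
Then $c_{j+1}-c_j=\gamma-\theta_j$ is positive for $j<k$ and negative for $j\ge k$. So $c_k$ is the unique maximum. ∎

### A.2 The three placements

*Proof of Proposition 3.2.* Setting $e_{\rm BOS}=0$ reduces `bos` to `dot`. Every neuron below has bias $-1$.

**(a) (`dot`, `bos`; $p=1$).** Take $e_s=(v_s,1)$, $B=\operatorname{diag}(I_n,0)$ and $w=(0,\dots,0,1)$. If some $w$ already has $\langle w,v_s\rangle=1$ for all $s$, use it with $e_s=v_s$ and $B=I$ instead. In both cases $a_m=G(t,x_m)$ and $\langle w,e_s\rangle=1$, so (3) gives $\gamma=S_G$.

**(b) (`lin`, `lin+sftm`, `dot+sftm`; $p=T$).** Take $e_s=v_s$, neuron weights $v_1,\dots,v_T$, and $a_m=1/L$. The softmax models obtain these mixing weights from zero scores. For $s\ne t$, position $\ell$ holds $t$ and all overlaps are at most $1$, so
$$\langle v_s,x'\rangle\le G(s,t)+\frac{G(s,t)+L-1}{L}\le1 .$$
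Thus only neuron $t$ can be active, and (3) gives $\gamma=S_G/L$.

**(c) (`dot`, `bos`; $p=T$).** Condition (1) forces $\beta<1$, so $\mu<1$. Keep the embeddings and neurons of (b), and take $B=\eta I$ with $\eta=(1-\mu)/L$. For $s\ne t$ we have $\langle v_s,x'\rangle\le\mu+L\eta=1$. Again only neuron $t$ can be active, and (3) gives $\gamma=\eta S_{G\circ G}$.

Lemma 3.1 completes each case. ∎

### A.3 Orthogonal and Welch-bound embeddings

*Proof of Proposition 3.3.* Apply Proposition 3.2(a,b) to the standard basis of $\mathbb R^T$, with $w=(1,\dots,1)$. For `bos+sftm`, use Proposition 3.5, proved below. ∎

*Proof of Proposition 3.4.* Since $\mu^2=\frac{T-n}{n(T-1)}$, the condition $n\ge D(q)$ is equivalent to $\mu^2\le1/q$.

For (i), and for (ii) with $d=n+1$, this gives $\mu\le\frac1{2L-3}\le\frac1{L+1}$. If the first inequality is strict, then $G$ is separating by (2), and Proposition 3.2(a,b) applies. Equality, and (ii) with $d=n$, are treated in App. B.

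For (iii), note that $G$ has trace $T$ and rank at most $n$. Cauchy–Schwarz on its eigenvalues gives
$$\frac{T^2}{n}\le\sum_{t,s}G(t,s)^2\le T+T(T-1)\mu^2=\frac{T^2}{n}. \tag{4}$$
Hence every off-diagonal entry of $G\circ G$ equals $\mu^2\le\frac1{L-1}<1$. So $G\circ G$ is separating by (2), and Proposition 3.2(c) applies. ∎

### A.4 (`bos+sftm`; $p=1$)

*Proof of Proposition 3.5.* Choose distinct unit vectors $v_1,\dots,v_T\in\mathbb R^2$. Choose $\kappa$ so large that $K(t,s)=\exp(\kappa(G(t,s)-1))\le1/L$ for all $s\ne t$. Then $K$ is separating by (2). Set
$$e_s=(v_s,0),\qquad e_{\rm BOS}=(0,0,1),\qquad B=\operatorname{diag}(\kappa,\kappa,0).$$
Let the neuron read the last coordinate of $x'$, with bias $0$. This coordinate is the attention weight on BOS, whose score is $0$. Therefore
$$\gamma=\frac1{1+\exp(\kappa)\,S_K},$$
and Lemma 3.1 applies. ∎

The same proof works for distinct unit vectors in $\mathbb R^n$, with $d=n+1$. For normalized sign vectors with $n=\lceil\log_2T\rceil$, it is enough to take $\kappa=\frac n2\log L$.

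## B The Two Remaining Welch-Bound Cases

Let $v_1,\dots,v_T$ attain the Welch bound, with $\mu\le1/(2L-3)$. By (4), all overlaps of distinct vectors are $\pm\mu$. Change signs so that $\langle v_s,v_1\rangle=\mu$ for $s\ge2$, and put
$$u_s=\frac{v_s-\mu v_1}{\sqrt{1-\mu^2}}\qquad(s\ge2).$$
These are unit vectors in $v_1^\perp$. Their pairwise overlaps are $\frac{\mu}{1+\mu}$ or $\frac{-\mu}{1-\mu}$, so they lie in
$$J=\Big[-\frac1{2L-4},\ \frac1{2L-2}\Big].$$
They lie in the interior of $J$ if $\mu<1/(2L-3)$. Every closed interval $[\alpha,\beta]$ in that interior satisfies (1), because $(L-1)\beta-(L-2)\alpha<\frac12+\frac12$ and $2L-4\ge L-1$.

### B.1 Equality: $\mu=1/(2L-3)$

Set $u_1=v_1$. For $s=2,\dots,T$ in turn, replace $u_s$ by $(\cos\delta_s)u_s+(\sin\delta_s)v_1$, with a small $\delta_s>0$.

The later vectors are still orthogonal to $v_1$, so their overlaps with $u_s$ are multiplied by $\cos\delta_s$ and enter the interior of $J$. The overlaps of $u_s$ with earlier vectors are already interior, and they remain so if $\delta_s$ is small enough.

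We end with $T$ unit vectors in $\mathbb R^n$ whose Gram matrix is separating, with off-diagonal entries below $\frac1{2L-2}\le\frac1{L+1}$. Proposition 3.2(a,b) gives (i), and (ii) with $d=n+1$. ∎

### B.2 (`dot`, `bos`; $p=1$) with $d=n$

Here $n>D((2L-3)^2)$, so $\mu<1/(2L-3)$. Identify $v_1^\perp$ with $\mathbb R^{n-1}$ and set $u_1=0$. Let $c=2L$, $y_1=c$, and $y_s=1$ for $s\ge2$. Take
$$e_s=(u_s,y_s),\qquad e_{\rm BOS}=0,\qquad B=\operatorname{diag}(\lambda I_{n-1},-1/L),\qquad \lambda=c(1-c^2)/L .$$
If symbol $1$ occurs $k_1$ times, then $\sum_m y_{x_m}^2=L+k_1(c^2-1)$. The last coordinate of $x'$ is therefore
$$y_t\Big(1-\frac1L\sum_m y_{x_m}^2\Big)+\lambda\sum_{m:\,x_m\ne1}\langle u_t,u_{x_m}\rangle=\lambda S_K,$$
where $K(t,1)=y_t/c$ and $K(t,s)=\langle u_t,u_s\rangle$ for $s\ge2$.

The diagonal entries of $K$ are $1$ and its other entries are interior to $J$, so $K$ is separating. The neuron $w=(0,\dots,0,1/\lambda)$ with bias $0$ gives $\gamma=S_K$, and Lemma 3.1 applies. ∎

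## C Softmax Without a BOS Token

### C.1 (`dot+sftm`; $p=T$)

*Proof of Proposition 3.6.* Give the symbols distinct digit strings $(s_1,\dots,s_r)\in\{0,\dots,N-1\}^r$, and define
$$\Psi(t,s)=\prod_{i=1}^r\big(1+L(t_i-s_i)^2\big).$$
Then $\Psi(t,t)=1$, and $\Psi(t,s)\ge L+1$ for $s\ne t$. So the entrywise reciprocal $K=1/\Psi$ is separating by (2).

Let $e_s$ consist of the one-hot encodings of the $r$ digits, followed by the $3^r$ monomials $\prod_i s_i^{j_i}$ with $j_i\in\{0,1,2\}$. The function $\log\Psi(t,s)$ is a sum over digits, so it is bilinear in the one-hot coordinates. Hence some $B$ gives the scores $-\log\Psi(t,s)$, and the softmax gives $a_m=K(t,x_m)/S_K$.

Expanding the product gives vectors $w_t$ with $\langle w_t,e_s\rangle=\Psi(t,s)$ for all $s$. Consequently
$$\langle w_t,x'\rangle=1+\frac{L}{S_K},\qquad \langle w_s,x'\rangle\ge\Psi(s,t)\ge L+1\quad(s\ne t).$$
Use the $T$ neurons $\operatorname{ReLU}(L+1-\langle w_s,x'\rangle)$. Since $S_K\ge1$, they sum to $\gamma=L-L/S_K$, and Lemma 3.1 applies.

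For the last assertion, take $r=\lceil\sqrt{\log_2T}\,\rceil$ and $N=2^r$. ∎

### C.2 Why the BOS argument does not transfer

BBZ's App. C.3.2 argues by analogy with `bos+sftm`, and sets $T=d$ in doing so. In low dimension, the analogous construction has fixed unit embeddings and scores $\kappa\langle e_t,e_s\rangle$ with $\kappa$ large. It reads the count from the single inventory neuron with weight $e_t$.

Let $L\ge3$. Consider an input with $k$ copies of $t$ and $L-k$ copies of a symbol whose overlap with $t$ is $g<1$. Then
$$2-\langle e_t,x'\rangle=\Delta(k,g):=\frac{(1-g)(L-k)}{k\exp(\kappa(1-g))+L-k}.$$
Suppose that two other symbols have overlaps $g'<g<1$ with $t$. This holds for the normalized binary codes of $1,2,3$, with $t=1$, $g'=0$ and $g=1/\sqrt2$. For all large $\kappa$,
$$\Delta(1,g')<\Delta(2,g)<\Delta(1,g).$$
A value for count $2$ thus lies between two values for count $1$. The ReLU is monotone, and the set of activations on which one affine logit wins is an interval. So no output layer can decode the count from this neuron. This rules out the analogous construction, but not every construction in logarithmic dimension.
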